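# Deblurring under Cauchy Noise with Almost Every Potential: Convergence for All Data without the Kurdyka-Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved that an inexact proximal linearization algorithm for a nonconvex deblurring model with Cauchy noise converges when the objective has the Kurdyka-Łojasiewicz (KL) property. We remove this hypothesis for almost every concave, coercive potential with Lipschitz derivative, in the sense of both measure and category. The exceptional set of potentials does not depend on the data. Outside it, the iterates converge to a critical point for every image size, observation, initial point, and blur that does not annihilate constants. The subproblems may also carry square summable absolute errors. If the errors merely tend to zero, the iterates converge unless their norms tend to infinity. These results are not consequences of the KL theory: for a typical potential in the sense of category, the KL property fails for some data. For each image size, the power potentials are covered for all but finitely many exponents.

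**AMS subject classifications:** 49J52, 65K10, 90C26, 94A08

**Key words:** Nonconvex and nonsmooth, inexact algorithm, generic potential, Cauchy noise, image restoration.

## 1 Introduction

An image degraded by blur and Cauchy noise is commonly restored by minimizing a logarithmic data term plus a penalty on the image gradient. Sciacchitano, Dong and Zeng [19] used total variation as the penalty. Chen and Wang [9] replaced it by $\sum_i\varphi(\|d_iu\|)$, where the potential $\varphi$ is concave and coercive and has a Lipschitz derivative. They minimized the resulting objective $F$ by an inexact iterative algorithm with a proximal linearization (IIAPL). Their main result [9, Theorem 3.1] states that the iterates converge to a critical point if $F$ has the Kurdyka-Łojasiewicz (KL) property. It uses a convex data term and a relative error criterion for the subproblems.

The proof follows the framework of Attouch, Bolte and Svaiter [2], as does the earlier analysis of reweighted methods by Ochs et al. [17]. Other work relaxes the error criterion but keeps the KL hypothesis. Li, Pan and Zeng [15] use a computable criterion and assume the KL property of an auxiliary function. Sun et al. [21] allow absolute errors of order $k^{-r}$ with $r>1$. The recent framework of Xu, Li and Pong [22, Theorem 3.1] covers approximate subgradients of weakly convex KL functions. For constant step sizes, it also requires residual errors of order $k^{-r}$ with $r>1$.

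A second line of work perturbs the problem. Drusvyatskiy, Ioffe and Lewis [12] show that almost every linear perturbation of a semialgebraic function has finitely many critical points. See also [4, Theorem 2.8] for separable $C^2$ penalties. Such results exclude a null set of problem instances, so they say nothing about a prescribed instance or about the finite set of quantized images. Le Gal [14] shows that a generic restricted $C^\infty$ function is definable in an o-minimal structure, which leads back to the KL property. We shall see that the KL property is not generic in the class of potentials used in [9].

In this paper we perturb only the scalar function $\varphi$, once for all instances. Assuming that the blur does not annihilate constant images, we prove the following.

- Start from any potential allowed in [9] and add a certain arbitrarily small random series of exponentials. With probability one, IIAPL then converges for all image sizes, blurs, observations and initial points simultaneously. The same holds for a dense $G_\delta$ set of potentials (Theorems 3.1 and 3.2).
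- For these potentials, square summable absolute errors are allowed. Arbitrary vanishing errors are allowed unless the iterates tend to infinity. The data term may be nonconvex if the proximal parameter is large enough.
- For a residual set of potentials, $F$ is not a KL function for some data (Proposition 4.1). Conversely, the KL property does not give our tolerance to errors (Example 4.1).

The main step is a dimension count for many critical points at once. Their gradient magnitudes and weights lie in a semialgebraic set on which a symplectic form vanishes. This bounds the dimension of that set, even when some of the magnitudes coincide.

Section 2 describes the model and the algorithm. Section 3 contains the convergence analysis. Section 4 gives examples and comparisons, and Section 5 concludes.

## 2 The model and numerical algorithm

### 2.1 Basic notation

An $n\times n$ image, $n\ge2$, is a vector $u\in\mathbb R^m$ with $m=n^2$, indexed by $J=\{1,\dots,m\}$. Let $d_iu\in\mathbb R^2$ be its periodic forward difference gradient at pixel $i$, and put

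$$Du=(d_iu)_{i\in J},\qquad t(u)=(\|d_iu\|)_{i\in J}.$$

Then $\|D\|^2\le8$ and $\ker D=\mathbb R\mathbf 1$. We write $\partial$ for the limiting subdifferential and $\operatorname{crit}F=\{u:0\in\partial F(u)\}$. Scalar functions act on vectors componentwise.

Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim_H$. We need two facts about them.

**(M1)** If $A\subset\mathbb R^d\times\mathbb R^e$, $a,b>0$ and $\mathcal H^{a+b}(A)=0$, then the fiber $A_c$ satisfies $\mathcal H^a(A_c)=0$ for $\mathcal H^b$-almost every $c\in\mathbb R^d$ [13, 2.10.25].

**(M2)** For nonempty Borel sets, $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ [16, Theorem 8.10].

We also use standard properties of semialgebraic sets [10]: stability under projection, semialgebraic choice, $C^r$ cell decomposition, and the fiber dimension formula. The dimension of a semialgebraic set equals its Hausdorff dimension.

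### 2.2 Nonconvex model

The model of [9] is to minimize

$$F(u)=\sum_{i\in J}\varphi(\|d_iu\|)+G(u),\qquad G(u)=\frac\alpha2\Big(\langle\log(\gamma^2+(Hu-f)^2),\mathbf 1\rangle+\mu\|Hu-u_0\|^2\Big).\tag{2.1}$$

**Assumption 2.1.** (a) The potential $\varphi$ belongs to $\mathcal S_L$ for some $L>0$. Here $\mathcal S_L$ is the set of concave, coercive $C^1$ functions on $[0,\infty)$ with $\varphi(0)=0$ whose derivative is positive and $L$-Lipschitz.

(b) The data $\theta=(H,f,u_0,\alpha,\gamma,\mu)$ belong to

$$\Theta_n=\{\theta:\ H\in\mathbb R^{m\times m},\ H\mathbf 1\ne0,\ f,u_0\in\mathbb R^m,\ \alpha,\gamma>0,\ \mu\ge0\}.$$

The set $\Theta_n$ is semialgebraic of dimension $P=m^2+2m+3$. In [9], $u_0$ is the median filtered observation and $8\mu\gamma^2\ge1$. We need neither restriction.

The condition $H\mathbf 1\ne0$ is equivalent to the coercivity of $F$, which is also used in [9]. Indeed, $Du$ and $Hu$ are bounded on sublevel sets of $F$, while $F$ is invariant under adding constants if $H\mathbf 1=0$.

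The function $z\mapsto\varphi(\|z\|)-\varphi'(0)\|z\|$ is $C^1$. Hence $F$ is locally Lipschitz and

$$\partial F(u)=\nabla G(u)+\sum_{i\in J}\varphi'(\|d_iu\|)\,d_i^T\,\partial\|\cdot\|(d_iu).\tag{2.2}$$

The second derivative of $\frac12\log(\gamma^2+x^2)$ is at least $-1/(8\gamma^2)$. So $G+\frac\kappa2\|\cdot\|^2$ is convex for

$$\kappa=\alpha\|H\|^2\max\{0,\ 1/(8\gamma^2)-\mu\}.$$

We give $\mathcal S_L$ the topology of locally uniform convergence of $\varphi'$. The nonnegative, nonincreasing $L$-Lipschitz functions form a completely metrizable space in this topology. Positivity and nonintegrability are $G_\delta$ conditions in that space. Thus $\mathcal S_L$ is a Baire space.

### 2.3 Numerical algorithm

Define the linearized objective

$$Q(u;v)=\sum_{i\in J}\varphi'(\|d_iv\|)\|d_iu\|+\frac\rho2\|u-v\|^2+G(u).$$

Subdifferentials of $Q$ refer to its first argument.

**Algorithm 2.1** (IIAPL with absolute errors).

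1. Choose $u^0\in\mathbb R^m$, tolerances $e_k\ge0$, and $\rho>0$, $\eta\ge0$ with $\rho(2-\eta)>\kappa$.
2. For $k=0,1,\dots$, take any $u^{k+1}$ for which there exist $y^{k+1}$ and $\tau^{k+1}\in\partial Q(y^{k+1};u^k)$ such that

$$\|\tau^{k+1}\|\le\frac{\rho\eta}2\|y^{k+1}-u^k\|+e_k,\qquad\|u^{k+1}-y^{k+1}\|\le e_k.\tag{2.3}$$

The algorithm of [9] is the case $e_k=0$, $\kappa=0$, $0<\eta<1$ and $u^0=f$.

The point $y^{k+1}$ need not be computed. For example, (2.3) holds whenever $u^{k+1}$ is within $e_k$ of a minimizer of $Q(\cdot\,;u^k)$. If $e_k>0$, any inner solver converging to such a minimizer meets the criterion after finitely many steps.

## 3 Convergence analysis

We replace the KL property by the following property of the potential alone.

**Definition 3.1.** A potential $\varphi$ is *$n$-thin* if $\mathcal H^1(\operatorname{crit}F)=0$ for every $\theta\in\Theta_n$. It is *thin* if it is $n$-thin for every $n\ge2$.

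We first study the algorithm when $\mathcal H^1(\operatorname{crit}F)=0$, and then show that almost every potential is thin. For $k\ge1$, put

$$\kappa_1=\frac{\rho(2-\eta)-\kappa}2,\quad\kappa_2=8L+\rho+\frac{\rho\eta}2,\quad\Delta_k=\|y^{k+1}-y^k\|,\quad\varepsilon_k=e_k+\kappa_2e_{k-1}.$$

The next estimates adapt [9, Propositions 3.1 and 3.2].

**Proposition 3.1** (Approximate decrease and relative error). *For $k\ge1$,*

$$F(y^{k+1})-F(y^k)\le-\kappa_1\Delta_k^2+\varepsilon_k\Delta_k\le-\frac{\kappa_1}2\Delta_k^2+\frac{\varepsilon_k^2}{2\kappa_1},\tag{3.1}$$

$$\operatorname{dist}(0,\partial F(y^{k+1}))\le\kappa_2\Delta_k+\varepsilon_k.\tag{3.2}$$

*In particular,*

$$F(y^{k+1})>F(y^k)\ \Longrightarrow\ \operatorname{dist}(0,\partial F(y^{k+1}))\le(1+\kappa_2/\kappa_1)\varepsilon_k.\tag{3.3}$$

*Proof.* There are $s_i\in\partial\|\cdot\|(d_iy^{k+1})$ such that

$$\tau^{k+1}=W(u^k)+\rho(y^{k+1}-u^k)+\nabla G(y^{k+1}),\qquad W(v):=\sum_i\varphi'(\|d_iv\|)d_i^Ts_i.$$

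Since $\|s_i\|\le1$, the map $W$ is $8L$-Lipschitz. Replacing $u^k$ by $y^k$ in this formula gives a vector $\tilde\tau\in\partial Q(y^{k+1};y^k)$. By (2.3),

$$\|\tilde\tau\|\le\frac{\rho\eta}2\Delta_k+\varepsilon_k.$$

The concavity of $\varphi$ and the convexity of $Q(\cdot\,;y^k)-\frac{\rho-\kappa}2\|\cdot\|^2$ give

$$F(y^{k+1})-F(y^k)+\frac\rho2\Delta_k^2\le Q(y^{k+1};y^k)-Q(y^k;y^k)\le\|\tilde\tau\|\Delta_k-\frac{\rho-\kappa}2\Delta_k^2.$$

This and Young's inequality prove (3.1).

By (2.2), the vector $W(y^{k+1})+\nabla G(y^{k+1})$ belongs to $\partial F(y^{k+1})$. It differs from $\tilde\tau$ by at most $(8L+\rho)\Delta_k$, which proves (3.2). Finally, an increase of $F$ forces $\Delta_k<\varepsilon_k/\kappa_1$ in (3.1), and (3.3) follows. □

The next proof uses intervals without critical values as barriers. This idea is classical in the study of perturbed dynamics; see [6].

**Proposition 3.2** (Stability). *Fix $F$, $\rho$ and $\eta$, and suppose that $\mathcal H^1(\operatorname{crit}F)=0$. For all $R,r>0$ there is $\delta>0$ with the following property. If a run of Algorithm 2.1 satisfies $\liminf\|u^k\|<R$ and $\limsup e_k<\delta$, then there is $\bar u\in\operatorname{crit}F$ with $\|u^k-\bar u\|<r$ for all large $k$.*

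*Proof.* Let $F_0=\max_{\|u\|\le R+1}F(u)$ and $K=\{F\le F_0+1\}$. Cover the compact set $K\cap\operatorname{crit}F$ by finitely many open balls centered in it, with diameters summing to less than $r/2$. Let $O$ be their union. Each component of $\overline O$ contains a critical point and has diameter less than $r/2$.

Choose $r_0>0$ smaller than the distance between any two components. Since $\partial F$ has closed graph, there is $\nu_0>0$ with $\operatorname{dist}(0,\partial F)\ge\nu_0$ on $K\setminus O$. Fix $\sigma\in(0,1)$ such that

$$\sqrt{6\sigma/\kappa_1}<\min\{r_0,\ \nu_0/(2\kappa_2)\}.$$

The set $F(K\cap\operatorname{crit}F)$ is compact and Lebesgue null, because $F$ is locally Lipschitz. By compactness, there are finitely many intervals $[a_j,b_j]$, with $0<b_j-a_j<\sigma$ and without critical values, such that each interval $(x,x+\sigma)$ with $x\in[\min F,F_0]$ contains one of them. Choose $\nu_1>0$ with $\operatorname{dist}(0,\partial F)\ge\nu_1$ on the compact set $F^{-1}(\bigcup_j[a_j,b_j])$.

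Now take $\delta<\min\{1,r/2\}$ so small that $\bar\varepsilon=(1+\kappa_2)\delta$ satisfies

$$\bar\varepsilon<\frac{\nu_0}2,\qquad\Big(1+\frac{\kappa_2}{\kappa_1}\Big)\bar\varepsilon<\nu_1,\qquad\frac{\bar\varepsilon^2}{2\kappa_1}<\min_j(b_j-a_j).$$

For all large $k$ we have $\varepsilon_k\le\bar\varepsilon$. For such $k$, the inequalities $F(y^k)\le a_j<F(y^{k+1})$ are impossible. Indeed, (3.1) would give $F(y^{k+1})\in[a_j,b_j]$, contradicting (3.3).

Let $F_*=\liminf F(y^k)$, which lies in $[\min F,F_0]$. Choose $j$ with $[a_j,b_j]\subset(F_*,F_*+\sigma)$. Then $F(y^k)\le a_j$ infinitely often, and therefore for all large $k$. Thus eventually $y^k\in K$ and $|F(y^k)-F_*|<\sigma$.

By (3.1), eventually $\kappa_1\Delta_k^2/2\le3\sigma$. So $\Delta_k<r_0$, and (3.2) gives $y^{k+1}\in O$. The tail of $\{y^k\}$ therefore lies in one component of $\overline O$. Since eventually $\|u^k-y^k\|<r/2$, the claim follows. □

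We turn to the size of the critical set. To separate the potential from the data, consider the inclusion

$$0\in\nabla G(u)+\sum_{i\in J}w_i\,d_i^T\,\partial\|\cdot\|(d_iu)\tag{3.4}$$

with free weights $w$, and define

$$\Gamma_\theta=\{(t(u),w):\ u\in\mathbb R^m,\ w\in(0,\infty)^m,\ \text{(3.4) holds}\}.$$

Since $\nabla G$ is rational in $(u,\theta)$, these sets form a semialgebraic family. They do not involve $\varphi$. Every critical point $u$ gives a point $(t(u),\varphi'(t(u)))$ of $\Gamma_\theta$.

**Lemma 3.1.** *Let $(t,w):B\to\Gamma_\theta$ be a semialgebraic map on an open box $B$. On a dense open subset of $B$, it is $C^2$ and satisfies $\sum_i\mathrm dt_i\wedge\mathrm dw_i=0$.*

*Proof.* Choose a semialgebraic map $u:B\to\mathbb R^m$ satisfying (3.4) and $t(u)=t$. On a dense open set, all these maps are $C^2$ and the index set $\{i:t_i=0\}$ is locally constant.

Pair (3.4) with $\mathrm du$. A term with $t_i>0$ gives $w_i\,\mathrm dt_i$. A term with $t_i=0$ gives zero, because $d_iu$ vanishes locally, and in that case $\mathrm dt_i=0$ as well. Hence

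$$\mathrm d(G\circ u)+\sum_iw_i\,\mathrm dt_i=0.$$

Taking the exterior derivative proves the lemma. □

The following lemma recovers images from their gradient magnitudes. Its proof obtains finiteness by bounding complex solutions, a device familiar from the study of central configurations [1].

**Lemma 3.2.** *For each $\theta\in\Theta_n$ and $(t,w)\in\Gamma_\theta$, only finitely many $u$ satisfy (3.4) and $t(u)=t$. Consequently,*

$$\dim_H\operatorname{crit}F\le\dim_Ht(\operatorname{crit}F).\tag{3.5}$$

*Proof.* Let $V=\{h\in\mathbb C^m:d_ih=0\text{ whenever }t_i=0\}$. Define the bilinear form

$$A(h,h')=\sum_{t_i>0}\frac{w_i}{t_i}(d_ih)^T(d_ih')+\alpha\mu(Hh)^T(Hh').$$

Write $r_j=(Hu-f)_j$. Every $u$ in question belongs to the set $Z$ of those $u\in V$ for which all $\gamma^2+r_j^2$ are nonzero and

$$A(u,h)-\alpha\mu\,u_0^THh+\alpha\sum_j\frac{r_j\,(Hh)_j}{\gamma^2+r_j^2}=0\qquad\text{for all }h\in V.\tag{3.6}$$

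We claim that $D(Z)$ is bounded. Suppose that $u^l\in Z$ and $\|Du^l\|\to\infty$. After passing to a subsequence, $(Hu^l)_j$ is bounded for $j$ in some set $J_0$, and tends to infinity in modulus for $j\notin J_0$. Put

$$V_0=\{h\in V:(Hh)_j=0\text{ for all }j\in J_0\},$$

and let $h^l$ be the orthogonal projection of $u^l$ onto $V_0$. The map $h\mapsto((Hh)_j)_{j\in J_0}$ is injective on the orthogonal complement of $V_0$ in $V$. So $u^l-h^l$ is bounded.

As $D$ and $H$ are real, $\overline{h^l}\in V_0$. Use this vector in (3.6), and set $N_l=A(h^l,\overline{h^l})^{1/2}$. By the Cauchy-Schwarz inequality, the first two terms equal $N_l^2+O(N_l)$. In the last sum, the terms with $j\in J_0$ vanish, and each other term has modulus tending to $1$. Thus $N_l$ is bounded. Then $Dh^l$ and $Du^l$ are bounded, a contradiction.

The set $Z$ is constructible. By Chevalley's theorem, each coordinate of $Du$ takes a finite or cofinite set of complex values on $Z$. Boundedness shows that $D(Z)$ is finite. The real solutions therefore lie on finitely many lines $v+\mathbb R\mathbf 1$.

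On such a line, pairing (3.4) with $\mathbf 1$ gives $\frac{\mathrm d}{\mathrm ds}G(v+s\mathbf 1)=0$. The left side is rational in $s$. It is not identically zero, since $H\mathbf 1\ne0$ implies $G(v+s\mathbf 1)\to\infty$ as $|s|\to\infty$. This proves finiteness.

By cell decomposition, the solutions form finitely many graphs of $C^1$ maps $(t,w)\mapsto u$ over $C^1$ submanifolds. These maps are locally Lipschitz, and so is $t\mapsto(t,\varphi'(t))$. Locally Lipschitz maps do not increase Hausdorff dimension, which gives (3.5). □

For $c\in[0,\infty)^d$, define

$$\varphi_c(t)=\varphi(t)+\sum_{l=1}^dc_l\,\frac{1-e^{-lt}}l.\tag{3.7}$$

This potential again satisfies Assumption 2.1(a). Finite-dimensional perturbations that interpolate at many points are used in embedding theory [18]. Taking more points than there are parameters is an idea also found in [20]. Here Lemma 3.1 supplies the required dimension bound.

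**Proposition 3.3** (Size of the exceptional set). *For every $\varphi\in\mathcal S_L$, $n\ge2$ and $d\ge m$,*

$$\dim_H\{c\in[0,\infty)^d:\varphi_c\text{ is not }n\text{-thin}\}\le d+P-\lfloor d/m\rfloor.\tag{3.8}$$

*Proof.* Put $N=\lfloor d/m\rfloor$. Let $T(c,\theta)$ be the set $t(\operatorname{crit}F)$ for the potential $\varphi_c$ and the data $\theta$. It is $\sigma$-compact. Consider

$$\mathcal I=\{(c,t^1,\dots,t^N):\ t^1,\dots,t^N\in T(c,\theta)\text{ for one common }\theta\in\Theta_n\}.$$

We first show that $\dim_H\mathcal I\le d+P$.

*Step 1: coincidences among the magnitudes.* Suppose that the numbers $t_i^\nu$ take exactly $M$ distinct values $x_1,\dots,x_M$. Then $M\le mN\le d$, and $t_i^\nu=x_{\pi(\nu,i)}$ for a surjection

$$\pi:\{1,\dots,N\}\times J\to\{1,\dots,M\}.$$

There are finitely many pairs $(M,\pi)$, so we may fix one. Define the semialgebraic set

$$Y_\theta=\Big\{(x,z)\in\mathbb R^M\times\mathbb R^M:\ \big((x_{\pi(\nu,i)})_{i\in J},(z_{\pi(\nu,i)})_{i\in J}\big)\in\Gamma_\theta\ \text{ for }\nu=1,\dots,N\Big\}.$$

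If $Y_\theta$ is nonempty, parametrize a cell of maximal dimension by a semialgebraic $C^2$ embedding of an open box. Apply Lemma 3.1 for each $\nu$ and add the $N$ identities. At some point of the cell, the form

$$\sum_{j=1}^M|\pi^{-1}(j)|\ \mathrm dx_j\wedge\mathrm dz_j$$

vanishes on the tangent space. All its coefficients are positive, so it is nondegenerate on $\mathbb R^{2M}$. A subspace on which such a form vanishes has dimension at most $M$. Hence $\dim Y_\theta\le M$, and the semialgebraic set $Y=\bigcup_{\theta\in\Theta_n}Y_\theta$ has dimension at most $M+P$.

*Step 2: solving for the coefficients.* For a point of $\mathcal I$ with pattern $\pi$, put $z=\varphi_c'(x)$. Then $(x,z)\in Y$ and

$$\sum_{l=1}^Mc_le^{-lx_j}=z_j-\varphi'(x_j)-\sum_{l=M+1}^dc_le^{-lx_j},\qquad j=1,\dots,M.$$

The $x_j$ are distinct, so the Vandermonde matrix $(e^{-lx_j})_{j,l\le M}$ is invertible. Since $\varphi'$ is Lipschitz, $(c,t^1,\dots,t^N)$ is a locally Lipschitz function of $(x,z,c_{M+1},\dots,c_d)$. These variables range over a subset of $Y\times\mathbb R^{d-M}$. Therefore

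$$\dim_H\mathcal I\le(M+P)+(d-M)=d+P.$$

*Step 3: slicing.* Suppose that $\varphi_c$ is not $n$-thin. By (3.5), $\dim_HT(c,\theta)\ge1$ for some $\theta$. The fiber $\mathcal I_c$ contains $T(c,\theta)^N$, so $\dim_H\mathcal I_c\ge N$ by (M2). Hence $\mathcal H^a(\mathcal I_c)>0$ for every $a\in(0,N)$.

For $b>d+P-a$ we have $\mathcal H^{a+b}(\mathcal I)=0$. By (M1), the set of such $c$ is $\mathcal H^b$-null. Letting $a\uparrow N$ proves (3.8). □

**Theorem 3.1** (Almost every potential is thin). *Let $L>0$.*

*(a) For every $\varphi\in\mathcal S_L$, $n\ge2$ and $d\ge m(P+1)$, the potential $\varphi_c$ is $n$-thin for Lebesgue almost every $c\in[0,\infty)^d$. The Hausdorff codimension of the exceptional set tends to infinity with $d$.*

*(b) The thin potentials form a dense $G_\delta$ subset of $\mathcal S_L$.*

*(c) Let $\varphi\in\mathcal S_L$ and $\delta>0$. Take $d=\infty$ in (3.7), with independent coefficients $c_l$ uniformly distributed on $[0,\delta2^{-l}]$. Then $|\varphi_c-\varphi|\le\delta$ and $|\varphi_c'-\varphi'|\le\delta$, and $\varphi_c$ is thin with probability one.*

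*Proof.* Part (a) follows from (3.8).

For (b), fix $n$ and write $\Theta_n$ as an increasing union of compact sets $\Theta^j$. Let $U_j$ be the set of $\varphi\in\mathcal S_L$ with the following property: for each $\theta\in\Theta^j$, the set $\operatorname{crit}F\cap\{\|u\|\le j\}$ has a finite cover by open balls whose radii sum to less than $1/j$. The $n$-thin potentials are exactly the members of $\bigcap_jU_j$.

Each $U_j$ is open. Otherwise there are potentials $\varphi^l\to\varphi\in U_j$ for which the covering property fails at some $\theta^l\in\Theta^j$. We may assume $\theta^l\to\theta$. By (2.2), limits of critical points for $(\varphi^l,\theta^l)$ are critical for $(\varphi,\theta)$. So the cover for $(\varphi,\theta)$ also works for all large $l$, a contradiction.

For density, apply (a) to $(1-\delta)\varphi$ with small $\delta>0$, and choose a nonexceptional $c$ with $\sum_llc_l\le\delta L$. The resulting potential is $n$-thin, belongs to $\mathcal S_L$, and tends to $\varphi$ as $\delta\to0$. Intersecting over $n$ and using Baire's theorem proves (b).

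In (c), the two bounds follow from $\sum_lc_l\le\delta$. The map $c\mapsto\varphi_c$ is continuous from $\prod_l[0,\delta2^{-l}]$ into $\mathcal S_{L+2\delta}$. So $n$-thinness is a Borel event by the preceding argument. Fix $n$, put $d=m(P+1)$, and absorb the terms with $l>d$ into $\varphi$. By (a) and Fubini's theorem, this event has probability one. It remains to intersect over $n$. □

We can now state the main result.

**Theorem 3.2** (Global convergence for all data). *Let $\varphi$ be thin. By Theorem 3.1, this holds on a dense $G_\delta$ subset of $\mathcal S_L$, and almost surely after the random perturbation of any potential. For every $n\ge2$, every $\theta\in\Theta_n$ and every run of Algorithm 2.1 with $e_k\to0$, the following hold.*

*(i) Either $\{u^k\}$ converges to a critical point of $F$, or $\|u^k\|\to\infty$.*

*(ii) The sequence converges to a critical point if $\sum_ke_k^2<\infty$. This includes the original IIAPL.*

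*(iii) The sequence converges to a critical point if $\mu>0$ and $H$ is invertible.*

*For a fixed size $n$, it suffices that $\varphi$ be $n$-thin.*

*Proof.* Suppose that $\liminf\|u^k\|<\infty$. Proposition 3.2 applies for every $r>0$. Thus $\{u^k\}$ is a Cauchy sequence, and its limit lies in the closed set $\operatorname{crit}F$. This proves (i).

In case (ii), summing (3.1) shows that $\{F(y^k)\}$ is bounded above.

In case (iii), $\|\nabla G(u)\|\to\infty$ as $\|u\|\to\infty$, while the sum in (2.2) is uniformly bounded. By (3.3), all points $y^{k+1}$ with $F(y^{k+1})>F(y^k)$ lie in one compact set. So $\{F(y^k)\}$ is again bounded above.

In both cases, coercivity shows that $\{y^k\}$ and $\{u^k\}$ are bounded, and (i) applies. □

## 4 Examples and comparisons

We first compare thinness with the KL property, and then give explicit thin potentials.

Recall that the KL property at $\bar u$ requires an inequality

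$$\phi'(F(u)-F(\bar u))\operatorname{dist}(0,\partial F(u))\ge1$$

for all $u$ near $\bar u$ with $F(u)$ slightly larger than $F(\bar u)$, where $\phi$ is a concave desingularizing function [9, Definition 3.1]. It implies that $F(u)\le F(\bar u)$ for all critical points $u$ near $\bar u$.

For the comparison, fix $L>0$, an even $n$, and parameters satisfying

$$8\mu\gamma^2\ge1,\qquad\alpha(\gamma^{-2}+\mu)<8L.\tag{4.1}$$

Let $\chi$ be the checkerboard image with entries $\pm1$. Take $H=I$ and $f=u_0=\lambda\chi$. The periodic $3\times3$ median filter fixes $\chi$, so these data fit the setting of [9].

The function $\ell(x)=x/(\gamma^2+x^2)+\mu x$ is an odd increasing homeomorphism of $\mathbb R$ with $\ell'\le\gamma^{-2}+\mu$. Since $\|d_i\chi\|=\sqrt8$ and $D^TD\chi=8\chi$, we have

$$\nabla F(s\chi)=\big(\sqrt8\,\varphi'(\sqrt8s)-\alpha\ell(\lambda-s)\big)\chi,\qquad s>0.\tag{4.2}$$

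**Proposition 4.1** (Typical failure of the KL property). *Let $n$ be even and assume (4.1). For a residual set of $\varphi\in\mathcal S_L$, the potential is thin, but there is $\lambda$ such that $F$ with $H=I$ and $f=u_0=\lambda\chi$ is not a KL function.*

*Proof.* By (4.2), $s\chi$ is critical exactly when $B(s)=\lambda$, where

$$B(s)=s+\ell^{-1}\big(\sqrt8\,\varphi'(\sqrt8s)/\alpha\big).$$

Let $I_0\subset[1,2]$ be a nondegenerate closed interval with rational endpoints. The potentials for which $B$ is monotone on $I_0$ form a closed set. We show that it has empty interior.

First replace $\varphi'$ by $(1-\delta)\varphi'+\frac12\delta Le^{-t}$, whose difference quotients lie in $(-L,0)$. On each cell of a fine partition of $\sqrt8I_0$, replace this function by a continuous one with the same endpoint values that has slope $-L$ and then slope $0$. The new potential belongs to $\mathcal S_L$ and can be made arbitrarily close to $\varphi$. The corresponding $B$ increases strictly on the pieces of slope $0$. By (4.1), it decreases strictly on the pieces of slope $-L$.

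Together with Theorem 3.1(b), this shows that for a residual set of potentials, $\varphi$ is thin and $B$ is monotone on no subinterval of $[1,2]$. Fix such a potential.

For each $I_0$ as above, the values attained exactly once by $B$ on $I_0$ form a nowhere dense set. Indeed, any open interval meeting $B(I_0)$ contains the image of a subinterval of $I_0$. Since $B$ is not monotone there, it attains an open interval of values at least twice.

By Baire's theorem, we can choose $\lambda\in B([1,2])$ outside all these nowhere dense sets. Then $Z=\{s\in[1,2]:B(s)=\lambda\}$ is nonempty and compact, has no isolated point, and contains no interval.

Suppose that $F$ is a KL function, and put $E(s)=F(s\chi)$. Every point of $Z$ is then a local maximizer of $E|_Z$. Each value in $E(Z)$ is thus the maximum of $E$ over the intersection of $Z$ with a rational interval, so $E(Z)$ is countable. By Baire's theorem, $E$ is constant on a nonempty relatively open part of $Z$. That part contains both endpoints of a gap of $Z$. Rolle's theorem gives a zero of $E'$ inside the gap, contradicting (4.2). □

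Thus Theorem 3.2 proves convergence in cases where [9, Theorem 3.1] does not apply, even with $e_k=0$. The next example shows that some potentials must be excluded from Theorem 3.2, and that the KL property cannot replace thinness there.

**Example 4.1.** Keep the data above, with $\lambda=2$. Define $\varphi\in\mathcal S_L$ by

$$\sqrt8\,\varphi'(\sqrt8s)=\alpha\,\ell(2-\min\{s,1\}).$$

The objective is definable in the real exponential field, so it is a KL function [7]. By (4.2), every $s\chi$ with $0<s\le1$ is critical.

If $u^k$ is critical, we may take $y^{k+1}=u^k$ and $\tau^{k+1}=0$ in (2.3). Any point within $e_k$ of $u^k$ is then an admissible next iterate. With the square summable tolerances $e_k=1/(k+1)$, a run can therefore travel between $\chi/2$ and $\chi$ infinitely often.

Finally, we treat the power potentials listed in [9]. We use Ax's theorem [3, Theorem 3] in the following form. If $\xi_1,\dots,\xi_j$, $j\ge1$, are real analytic functions on an interval and are $\mathbb Q$-linearly independent modulo constants, then

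$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi_1,\dots,\xi_j,e^{\xi_1},\dots,e^{\xi_j})\ge j+1.$$

Its application to transcendental powers, including the dimension inequality (4.3) below, follows Bays, Kirby and Wilkie [5]. We also use that $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition [11].

**Proposition 4.2** (Power potentials). *Let $\varphi(t)=(t+\epsilon)^p-\epsilon^p$ with $0<p<1$ and $\epsilon>0$. For each $n\ge2$ there is a finite set $E_n$ of algebraic numbers such that, if $p\notin E_n$, then $\operatorname{crit}F$ is finite for all $\epsilon>0$ and $\theta\in\Theta_n$. In particular, $\varphi$ is thin whenever $p$ is transcendental.*

*Proof.* Let $q=p-1$ be transcendental, and suppose that $\operatorname{crit}F$ is infinite. By Lemma 3.2, the definable set $t(\operatorname{crit}F)$ is infinite. So it contains a nonconstant analytic arc $t(s)$. Put $x=\log(t+\epsilon)$ and $w=pe^{qx}$ along this arc.

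Let $\Lambda$ be the $\mathbb Q$-span of $x_1,\dots,x_m$ modulo constants. Let $r\ge1$ be its dimension, and let $r'$ be the dimension of its real span. The arc $x(s)$ lies in $x^0+V$ for a subspace $V\subset\mathbb R^m$ of dimension $r$ defined over $\mathbb Q$. Hence $(t(s),w(s))$ lies in

$$\mathcal M=\{(t,w):\ \log(t+\epsilon)\in x^0+V,\ \ \log(w/p)\in qx^0+V\}.$$

This manifold has dimension $2r$. It is semialgebraic, being defined by monomial equations.

In the logarithmic coordinates, evaluate $\sum_i\mathrm dt_i\wedge\mathrm dw_i$ on the tangent vectors $(\xi,\xi')$ and $(-\xi',\xi)$, where $\xi,\xi'\in V$. The result is

$$\sum_i(t_i+\epsilon)\,w_i\,\big(\xi_i^2+(\xi_i')^2\big).$$

So the form is nondegenerate on $\mathcal M$, and Lemma 3.1 gives $\dim(\Gamma_\theta\cap\mathcal M)\le r$. The Zariski closure of this set has the same dimension [8, Section 2.8]. Therefore

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(e^x,e^{qx})\le r,\qquad\operatorname{trdeg}_{\mathbb R}\mathbb R(x,qx,e^x,e^{qx})\le r+r'.$$

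Choose a basis $\lambda_1,\dots,\lambda_r$ of $\Lambda$ whose first $l$ members form a basis of $\Lambda\cap q^{-1}\Lambda$. There are relations $q\lambda_i=\sum_jA_{ij}\lambda_j$ for $i\le l$, with rational $A_{ij}$. They are independent over $\mathbb R$, because $q$ is not an eigenvalue of $(A_{ij})_{i,j\le l}$. Hence $r'\le r-l$, and

$$\dim_{\mathbb Q}(\Lambda+q\Lambda)=2r-l\ge r+r'.\tag{4.3}$$

Apply Ax's theorem to a basis of $\Lambda+q\Lambda$ chosen among the $x_i$ and $qx_i$. It gives transcendence degree at least $r+r'+1$, a contradiction.

Let $E_n$ be the set of $p\in(0,1)$ for which $\operatorname{crit}F$ is infinite for some $\epsilon$ and $\theta$. A definable set is infinite exactly when it is not discrete, so $E_n$ is definable. It contains no transcendental number, and hence no interval. By o-minimality it is finite. □

## 5 Conclusions

For almost every admissible potential, IIAPL converges to a critical point for all data with $H\mathbf 1\ne0$, without a KL hypothesis. Convergence persists under square summable errors, and under arbitrary vanishing errors unless the iterates tend to infinity.

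We obtain no convergence rate, and we do not decide whether the particular potential $\ln(1+at)$ is thin. For that potential, the theorem of [9] covers the original algorithm, while Theorem 3.2 covers almost all of the small perturbations in Theorem 3.1(c).
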